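# Universal Linear Prediction on an Arbitrary Interval: Sequences of One Sign Have Half the Regret

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study sequential prediction, under the square-error loss, of individual sequences with values in an interval $[a,b]$ of length $2A$. When the interval is centered at zero, the min–max regret against linear predictors of order $p$ grows as $A^2p\ln n$. We ask whether the position of the interval matters. If the sequence cannot change sign, we show that the regret is at most $\frac12A^2p\ln n+O(1)$, and that the factor $\frac12$ is exact for large orders. If zero is interior to the interval, however close to an endpoint, the full rate $A^2p\ln n$ is exact for large orders. For first-order prediction, the regret is at least $(\frac89-o(1))A^2\ln n$ when zero is interior, is $(\frac12+o(1))A^2\ln n$ when zero is an endpoint, and is bounded otherwise.**

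***Index Terms*—Linear prediction, min–max regret, nonnegative sequences, universal algorithms.**

## I. Introduction

Let $x^n=\{x[t]\}_{t=1}^n$ be an arbitrary sequence in $[a,b]$, with $x[t]=0$ for $t\le0$. A linear predictor of order $p$ outputs $\hat x_w[t]=w^T\vec x[t]$, where $\vec x[t]=[x[t-1],\ldots,x[t-p]]^T$. Writing $l(x^n,\hat x^n)=\sum_{t=1}^n(x[t]-\hat x[t])^2$, we are interested in the min–max regret

$$R_n(p)=\inf_{\hat x}\ \sup_{x^n\in[a,b]^n}\Big\{l(x^n,\hat x^n)-\inf_{w\in\mathbb R^p}l(x^n,\hat x_w^n)\Big\},\tag{1}$$

where the first infimum is over sequential predictors, which may know $a$, $b$, and $n$. Put $A=(b-a)/2>0$ and $c=(a+b)/2$. Replacing $x$ by $-x$ if necessary, we assume $c\ge0$.

For $c=0$, Singer, Kozat, and Feder [1] obtained upper and lower bounds with leading term $A^2p\ln n$, using the predictor of Vovk [2] and Azoury and Warmuth [3]. To compare with Foster's bound for binary data [4], they set $A=\frac12$, which gives $(p/4)\ln n$ for an interval of length one. This comparison suggests a question: is the length of the interval all that matters?

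For regression, the answer is yes. The lower bounds of [2] and of Gaillard *et al.* [5] use unit vectors as features, so a shift of the labels is absorbed by a shift of $w$. In prediction, shifting the labels also shifts the features. The lower bounds of [1], and their extensions by Vanli and Kozat [6], are for the range $[-A,A]$, and do not apply to intensities, prices, or sequences of zeros and ones.

We show that the position of the interval does matter. Let

$$\kappa=\begin{cases}p,&a<0,\\ p/2,&a=0,\\ (p-1)/2,&a>0.\end{cases}$$

In Section II we prove that $R_n(p)\le\kappa A^2\ln n+O(1)$ for every order. On $[0,1]$, this replaces $(p/4)\ln n$ by $(p/8)\ln n$. The bound carries no penalty on $\|w\|$, whereas in regression with two or more features even sublinear regret is impossible without one [7]. In Section III we give lower bounds for orders one and two. In Section IV we match the upper bound for large orders on every interval, so that

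$$\lim_{p\to\infty}\ \lim_{n\to\infty}\frac{R_n(p)}{A^2p\ln n}=\begin{cases}1,&a<0<b,\\ 1/2,&\text{otherwise},\end{cases}\tag{2}$$

where the inner limit may be read as either $\liminf$ or $\limsup$. Outside the cases settled in Section III, we do not determine the exact constant at a fixed order when $c\ne0$.

## II. Upper Bound

*Theorem 1:* For every $a<b$ and $p\ge1$, there is a constant $C$ such that, for all $n$,

$$R_n(p)\le\kappa A^2\ln n+C.$$

Theorem 1 rests on the fact that the best linear predictor of a nonnegative sequence is biased. If its loss is $L$, adding a constant to its output saves an amount of order $L^2/n$. Only sequences with $L$ of order $\sqrt n$ can therefore cause regret, and on these it costs about $A^2p\ln\sqrt n$ to learn the coefficients. Regret bounds that are logarithmic in $L$ appear in [8]. The new ingredient is the bound on the bias.

### A. The Bias of Linear Prediction

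For a polynomial $G(z)=\sum_kg_kz^k$, write $(Gx)[t]=\sum_kg_kx[t-k]$ and $\|G\|_1=\sum_k|g_k|$. The errors of the predictor $w$ are $Gx$, with $G(z)=1-\sum_kw_kz^k$.

In this section, set $x[t]=0$ for $t>n$. Let $w^*$, with polynomial $G^*$, minimize $\sum_{t=1}^{n+p}(Gx)[t]^2$, taking $w^*=0$ if $x\equiv0$. This is the autocorrelation method [9]. Let $e=G^*x$, let $L$ be the minimum value, and put $V=p2^pb$.

*Lemma 1:* We have $\|G^*\|_1\le2^p$ and $L\le\inf_wl(x^n,\hat x^n_w)+p4^pb^2$. If $a\ge0$, then

$$\sum_{t=1}^{n+p}e[t]=G^*(1)\sum_{t=1}^nx[t]\ \ge\ \frac{L}{2V}.\tag{3}$$

*Proof:* See the Appendix.

### B. Proof of Theorem 1

We may assume $n\ge2p$. Implied constants depend only on $a$, $b$, and $p$. For integers $k\ge0$, define

$$(n_0,\ \beta_k)=\begin{cases}(n,\ 0),&a<0,\\ \big(\sqrt n,\ k/(2V\sqrt n)\big),&a\ge0.\end{cases}$$

Let $\mathcal W_k$ consist of the points $w\in n_0^{-1/2}\mathbb Z^p$ with $\|w\|_\infty\le2^p+1$. If $a>0$, keep only those with

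$$\Big|1-\sum_jw_j\Big|\le\Big(p+\frac{\sqrt{p+1}}{a}\Big)\sqrt{\frac{k+1}{n_0}}.\tag{4}$$

In all three cases, $|\mathcal W_k|=O(\sqrt{k+1}\;n^{\kappa/2})$.

For each $k$ and each initial point $w[1]\in\mathcal W_k$, run the least mean squares (LMS) predictor with output $\beta_k+w[t]^T\vec x[t]$, error $\varepsilon[t]$, and update

$$w[t+1]=w[t]+\mu\,\varepsilon[t]\,\vec x[t],\qquad\mu=1/(n_0+pb^2).$$

We use the standard worst-case analysis [10]. With $d[t]=e[t]-\beta_k$,

$$\begin{aligned}\|w[t+1]-w^*\|^2-\|w[t]-w^*\|^2&=2\mu\varepsilon[t](d[t]-\varepsilon[t])+\mu^2\varepsilon[t]^2\|\vec x[t]\|^2\\&\le\mu\,d[t]^2-\mu(1-\mu pb^2)\,\varepsilon[t]^2.\end{aligned}$$

Summing over $t$ gives

$$\sum_{t=1}^n\varepsilon[t]^2\le\Big(1+\frac{pb^2}{n_0}\Big)\Big(\sum_{t=1}^nd[t]^2+\frac{\|w[1]-w^*\|^2}{\mu}\Big).\tag{5}$$

Clip the outputs to $[a,b]$ and combine them by Vovk's aggregating algorithm. For outcomes in an interval of length $2A$, its loss exceeds that of a constituent with prior weight $\pi$ by at most $2A^2\ln(1/\pi)$ [2]. We take $\pi=1/((k+1)(k+2)|\mathcal W_k|)$, so the excess is at most $\kappa A^2\ln n+O(k+1)$.

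Given $x^n$, consider $k=\lfloor L/n_0\rfloor$ and the lattice point $w[1]$ nearest to $w^*$. If $a>0$, the equality in (3) and the Schwarz inequality give

$$|G^*(1)|\le\frac{\sqrt{(n+p)L}}{an}\le\frac{\sqrt{p+1}}a\sqrt{\frac{k+1}{n_0}},$$

so (4) holds. Thus $w[1]\in\mathcal W_k$ in every case, and $\|w[1]-w^*\|^2\le p/n_0$.

Suppose $a\ge0$. By (3), $\sum_te[t]\ge n\beta_k$, and hence

$$\sum_{t=1}^{n}d[t]^2\le\sum_{t=1}^{n+p}(e[t]-\beta_k)^2\le L-(n-p)\beta_k^2\le L-\frac{k^2}{8V^2}.$$

By (5) and $L<(k+1)n_0$, the combined predictor has loss at most

$$L+\kappa A^2\ln n+O(k+1)-\frac{k^2}{8V^2}\ \le\ L+\kappa A^2\ln n+O(1).$$

If $a<0$, the negative term is absent, but $L\le nb^2$ gives $k\le b^2$, with the same conclusion. Lemma 1 now yields the theorem. ∎

The argument also applies, with a larger constant in (4), to a predictor tuned to any length between $n$ and $2n$. Mixing over the lengths $2^j$ therefore removes the need to know $n$, at a cost of $O(\ln\ln n)$.

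## III. Lower Bounds for Orders One and Two

*Theorem 2:*

1. If $a>0$, then $R_n(1)=O(1)$ and $R_n(2)=(\frac12+o(1))A^2\ln n$.
2. If $a=0$, then $R_n(1)=(\frac12+o(1))A^2\ln n$.
3. If $a<0$, then
$$\liminf_{n\to\infty}\frac{R_n(1)}{\ln n}\ge\frac{(a^2+b^2)^2}{4(a^2+ab+b^2)}\ge\frac89A^2.$$

For scalar prediction on $[a,1]$, the coefficient of $\ln n$ thus tends to $\frac14$ as $a\uparrow0$, equals $\frac18$ at $a=0$, and vanishes for $a>0$. Since $R_n(p)$ is nondecreasing in $p$, the regret is bounded if and only if $p=1$ and $0\notin[a,b]$.

### A. Sources Driven by a Parameter Estimate

As in [1], we bound (1) from below by an expected regret. Our sequences will contain noiseless stretches, which would reveal a parameter drawn in advance. We instead let the conditional mean follow the running least squares estimate, an idea used for constant predictors in [11], [12].

Fix a polynomial $G$ of degree at most $p$ with $G(0)=1$, and put $y=Gx$. Let $u[t]\in\mathbb R^q$ be a fixed linear function of $\vec x[t]$. For each $\theta\in\mathbb R^q$, the quantity $y[t]-\theta^Tu[t]$ is then the error of a linear predictor of order $p$.

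A *source of radius $r$* is a rule that, at time $t$, is handed a vector $\theta[t-1]$ of norm at most $r$, which may be any function of the past. It draws $x[t]\in[a,b]$ so that

$$y[t]=\theta[t-1]^Tu[t]+v[t]+\xi[t],\qquad\sum_{t=1}^\infty v[t]^2\le C_0.\tag{6}$$

Here $\xi[t]=x[t]-m[t]$, where $m[t]$ is the conditional mean of $x[t]$ given the past, and $C_0$ is a constant of the source. The drift $v[t]$ is a function of the past, and choosing it determines $m[t]$. Let $\sigma^2[t]$ be the conditional variance. When $x[t]\in\{a,b\}$, we have $\sigma^2[t]=A^2-(m[t]-c)^2$.

*Lemma 2:* Assume that $0\in[a,b]$, or that $y[t]$ and $u[t]$ vanish whenever $x[t]=\cdots=x[t-p]$. Let $k_1,k_2,\gamma>0$. Suppose that there is a source which, whatever vectors it is handed, almost surely satisfies $N[t]\ge t^{\gamma-o(1)}$ and

$$\sum_{s\le t}u[s]u[s]^T\preceq(k_1+o(1))N[t]\,I,\qquad\sum_{s\le t}\sigma^2[s]\,\|u[s]\|^2\ge(k_2-o(1))N[t],\tag{7}$$

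for some random sequence $N[t]$ with increments in $\{0,1\}$. Then $\liminf_nR_n(p)/\ln n\ge\gamma k_2/k_1$.

*Proof:* See the Appendix.

We use two almost sure limit theorems [13, Secs. 12.14–12.15]. The *strong law* says that a martingale with bounded increments is $o(N[t])$ if $N[t]\to\infty$ and its accumulated conditional variance is $O(N[t])$. *Lévy's lemma* says that the number of occurrences in an adapted sequence of events is asymptotic to the sum of their conditional probabilities, when that sum diverges.

### B. Proof of Theorem 2

The upper bounds come from Theorem 1. A constant sequence shows that $R_n(1)\ge-b^2$.

For the lower bound in part 1, take $G=1-(z+z^2)/2$ and $u[t]=x[t-1]-x[t-2]$. For part 2, take $G=1-z/2$ and $u[t]=x[t-1]$. In both cases let $r<\frac12$, start with $x[1]=x[2]=a$, and draw $x[t]\in\{a,b\}$ as follows.

- If $u[t]\ne0$, use the mean $c+\theta[t-1]u[t]$, so that $v[t]=0$.
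- If $u[t]=0$, switch to the other endpoint with probability $\pi_t=1/(\sqrt t\ln(t+2))$. Then $|v[t]|=2A\pi_t$, which is square summable.

Let $N[t]$ count the times $3\le s\le t$ with $u[s]\ne0$. At these times $|u[s]|=2A$ and $\sigma^2[s]\ge A^2(1-4r^2)$, so (7) holds with $k_2/k_1=A^2(1-4r^2)$. The event $u[t+1]\ne0$ has conditional probability at least $\min(\pi_t,\frac12-r)$, so Lévy's lemma gives $\gamma=\frac12$. Apply Lemma 2 and let $r\to0$.

For part 3, put $K=a^2+ab+b^2$ and $w=(a+b)^2/(2K)\in[0,\frac12]$. Take $G=1-wz$ and $u[t]=x[t-1]$. Draw $x[t]\in\{a,b\}$ with mean $(w+\theta[t-1])x[t-1]$, which lies in $[a,b]$ for small $r$. Here $v=0$.

Summing (6) and using the strong law gives $\sum_{s\le t}x[s]=(O(r)+o(1))t$. The frequencies of $a$ and $b$ are therefore within $O(r)+o(1)$ of $b/(b-a)$ and $-a/(b-a)$. Hence (7) holds with $N[t]=t$, $k_1=-ab+O(r)$, and

$$\begin{aligned}k_2&=\frac{ba^2(b-wa)(wa-a)-ab^2(b-wb)(wb-a)}{b-a}-O(r)\\&=-ab(1-w)(wK-ab)-O(r).\end{aligned}$$

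As $r\to0$, the ratio $k_2/k_1$ tends to $(a^2+b^2)^2/(4K)$. The last inequality of the theorem follows from

$$9(a^2+b^2)^2-8(b-a)^2K=(a^2+4ab+b^2)^2.\qquad∎$$

## IV. Lower Bound for pth-Order Linear Prediction

*Theorem 3:* For every $a<b$ and $\epsilon>0$, there is a $p_0$ such that, for all $p\ge p_0$,

$$\liminf_{n\to\infty}\frac{R_n(p)}{\ln n}\ge(1-\epsilon)\kappa A^2.$$

Theorems 1 and 3 together give (2). For the proof, we rescale so that $A=1$ and fix a small $\eta>0$. Given $G$, we put

$$q=p-\deg G,\qquad u[t]=[y[t-1],\ldots,y[t-q]]^T.$$

The first assumption of Lemma 2 then holds if $0\in[a,b]$ or $G(1)=0$.

Each time $t$ is declared, on the basis of the past, to be either *active* or *silent*. At an active time, $x[t]$ is drawn from $\{a,b\}$ with mean $m[t]$. At a silent time, $x[t]=m[t]$. Call $t$ *good* if the times $t-q,\ldots,t$ are all active and all have means within $\eta$ of $c$. Let $N[t]$ count the active times up to $t$.

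*Lemma 3:* Assume that $0\in[a,b]$ or $G(1)=0$. Suppose that for every small $r$ there is such a source of radius $r$ which, whatever vectors it is handed, almost surely has $N[t]\ge t^{\gamma-o(1)}$ and at least $(1-\eta-o(1))N[t]$ good times up to $t$. Then

$$\liminf_{n\to\infty}R_n(p)/\ln n\ge\gamma q(1-\eta)^5.$$

*Proof:* See the Appendix.

It remains to construct sources with $\deg G=o(p)$, having $\gamma=\frac12$ when $a\ge0$ and $\gamma=1$ when $a<0$. In both constructions, $p$ is taken large, and then $r$ is taken small depending on $p$.

### A. Sequences of One Sign

We alternate bursts of noise with long rests, during which a small drift returns the sequence to the middle of the interval. Put

$$\rho=1-p^{-3/4},\qquad\ell=\lceil p^{7/8}\rceil,\qquad S=\eta p^{3/4}/8,\qquad\Delta=\lceil p^{5/4}\rceil,$$

and let $G(z)=(1-z)\sum_{k<\ell}\rho^kz^k$. Then $\deg G=\ell$, $G(1)=0$, $\|G\|_1=2$, and $\rho^\ell\to0$ as $p\to\infty$.

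Begin with $p$ silent samples equal to $c$. These contribute a bounded amount to $\sum v[t]^2$. For $t\ge p$, put $Y[t]=\sum_{p<s\le t}y[s]$. Since

$$\frac{1-\rho^\ell z^\ell}{G(z)}=1+(1-\rho)\frac z{1-z},$$

we have, for $t>p$,

$$m[t]-c=\rho^\ell(x[t-\ell]-c)+p^{-3/4}Y[t-1]+\theta[t-1]^Tu[t]+v[t].\tag{8}$$

Episode $j=1,2,\ldots$ has two parts.

- The *burst* consists of active times with $v=0$. It stops when $|Y|\ge S$ or after $\Delta$ steps. Let $Y_j$ be the value of $Y$ at its end.
- The *rest* consists of $W_j=\lceil pj\ln^2(j+2)\rceil$ silent times with $v=-Y_j/W_j$.

We verify by induction on $t$ that $|m[t]-c|\le\eta$, so that the source is well defined. While the samples remain in $[a,b]$, we have $|y[s]|\le2$ for $s>\ell$. A burst that starts with $|Y|\le1$ therefore has $|Y|\le S+2$ throughout. If $E$ is the sum of $|\theta^Tu|$ over an initial part of the following rest, then (6) gives

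$$E\le rq\,(2q+|Y_j|+E).$$

Thus $E\le1$ for small $r$. Consequently $|Y|\le S+3$ during the rest, and $|Y|\le1$ at its end. By (8),

$$|m[t]-c|\le\rho^\ell+p^{-3/4}(S+3)+2r\sqrt q+(S+2)/p\le\eta,$$

which closes the induction. The rests contribute at most $(S+2)^2\sum_j1/W_j<\infty$ to $\sum v[t]^2$.

For small $r$, the value of $Y$ during a burst differs by at most $2$ from the sum of the $\xi$'s in that burst. By Kolmogorov's inequality, the burst stops early with conditional probability at most $\Delta/(S-2)^2$, which tends to zero with $p$. A full burst has $\Delta-q$ good times, and $q/\Delta\to0$. The strong law therefore gives the required fraction of good times.

The first $j$ episodes take $O(j^2\ln^2j)$ steps, and each contains an active time. Hence $\gamma=\frac12$, which proves Theorem 3 for $a\ge0$.

### B. Sequences of Both Signs

Now $0\le c<1$. If $c=0$, take $G=1$ and $v=0$, and make every time active. This recovers the rate of [1] for every $p$.

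For $c>0$, the drift allowed by (6) is too small to reset the sequence a linear number of times. Without drift, a stable autoregression averages to zero, while the variance is largest only where the mean is $c$. We reconcile the two by building a slow oscillator whose waveform has narrow peaks of height $c$ and shallow negative troughs. Noise is injected only at the peaks, and its main effect is to shift the phase. The following lemma supplies the oscillator in continuous time.

*Lemma 4:* For any $c,\eta>0$, there are $\alpha\in(0,1)$, an integer $J_0$, and a real monic polynomial $D$ of degree $d\ge2$, with simple zeros $s_1,\ldots,s_d$ in the open left half-plane, such that the following holds. Put $f(t)=\sum_ke^{s_kt}/D'(s_k)$ and $\beta_j=\min(1,j/J_0)$. For any signs $\chi_j=\pm1$, define

$$T_1=0,\qquad T_{j+1}=T_j+2\pi-\alpha\chi_j,\qquad F_j(t)=\alpha\sum_{j'\le j}\beta_{j'}\chi_{j'}f(t-T_{j'}).$$

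Then $-\eta\le F_j(t)\le c+\eta$ for all $t\ge T_j$, and $|F_j(T_{j+1})-c|\le\eta/2$ for all $j\ge J_0$.

*Proof:* See the Appendix.

We may assume $c+2\eta<1$. Put $\sigma_0^2=1-(c+2\eta)^2$, and fix an integer $J$ with $J_0<\eta\sigma_0^2(J-J_0)$. In the rest of this section, $o(1)$ refers to $p\to\infty$ and is uniform in $t$. Set $\nu=1/(10d)$ and

$$S=p^{1/2+\nu},\qquad\Delta=\lceil p^{1+3\nu}\rceil,\qquad M=p^{1+4\nu},$$

$$\mu=(M/S)^{1/d},\qquad\rho=1-\mu/M,\qquad\ell=\lceil p^{1-\nu}\rceil.$$

Then $p\ll S^2\ll\Delta\ll M$ and $1\ll\mu\ll M$. Also $\ell\mu/M\ge p^{3\nu/d}$, so $\rho^\ell\to0$. We use the real polynomial

$$G(z)=\Big(\sum_{k<\ell}\rho^kz^k\Big)^d\ \prod_{k=1}^d\big(1-e^{s_k/M}z\big),$$

of degree $d\ell=o(p)$, and we take $v=0$ at all times.

*1) Impulse response:* We have $(1-\rho^\ell z^\ell)^dx=\Phi y$, where

$$\Phi(z)=\frac{(1-\rho z)^d}{\prod_k(1-e^{s_k/M}z)}=1+\sum_{t\ge1}\phi[t]z^t.$$

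Partial fractions give $\phi[t]=\sum_kc_ke^{s_kt/M}$, with

$$c_k=\frac{(1-\rho e^{-s_k/M})^d}{\prod_{k'\ne k}(1-e^{(s_{k'}-s_k)/M})}=\frac{(1+o(1))\,\mu^d}{M\,D'(s_k)}=\frac{1+o(1)}{S\,D'(s_k)}.$$

Suppose that the samples before time $t$ lie in $[a,b]$. Since $\rho^\ell\to0$, $\phi$ is summable, and $r$ is small depending on $p$, (6) gives

$$m[t]=\sum_{s<t}\phi[t-s]\,\xi[s]+o(1).\tag{9}$$

*2) The source:* Divide time into episodes of length $\lceil M^2\rceil$, each with up to $J$ bursts of active times. Burst $j$ begins $\lfloor MT_j\rfloor$ steps after the start of its episode. It ends when the sum of its $\xi$'s reaches $\alpha\beta_jS$ in absolute value. The sign of that sum is $\chi_j$, which determines $T_{j+1}$. If the threshold has not been reached after $\Delta$ steps, the burst *fails*, and the remainder of the episode is silent. All times outside bursts are silent.

*3) The conditional mean:* Consider a burst that began at time $t_0\le t$, and let $Z$ be the sum of its $\xi$'s before time $t$. Its partial sums are $O(S)$. By summation by parts, its contribution to (9) is

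$$\sum_kc_ke^{s_k(t-t_0)/M}\Big(Z+O\Big(\frac{S\Delta}M\Big)\Big)=\frac ZS\,f\Big(\frac{t-t_0}M\Big)+o(1).\tag{10}$$

The left side decays exponentially in $(t-t_0)/M$. Bursts occupy only the first $O(M)$ steps of an episode, so all earlier episodes together contribute $o(1)$.

Let burst $j$, begun at $t_0$, be the latest one in the current episode, and put $t'=T_j+(t-t_0)/M$. Each earlier burst $j'$ has $Z/S=\alpha\beta_{j'}\chi_{j'}+o(1)$, while burst $j$ has $|Z|/S\le\alpha\beta_j+o(1)$. The function $f$ is bounded and Lipschitz on $[0,\infty)$. By (9) and (10), $m[t]$ is therefore within $o(1)$ of a convex combination of the two values of $F_j(t')$ given by $\chi_j=\pm1$. Lemma 4 gives

$$m[t]\in[-2\eta,\ c+2\eta]\subset(a,b).$$

By induction the source is well defined, and $\sigma^2[t]\ge\sigma_0^2$ at active times.

While burst $j$ is running, $t'=T_j+o(1)$. Also $f(0)=0$, because $d\ge2$. Hence, throughout a burst with $j>J_0$, the mean $m[t]=F_{j-1}(T_j)+o(1)$ is within $\eta$ of $c$.

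*4) Good times:* Let a burst have length $\Lambda$ and final sum $Z$. Conditionally on the past, optional stopping gives

$$\sigma_0^2\,E[\Lambda]\le E[Z^2]\le E[\Lambda].$$

Thus $E[\Lambda]\le(\alpha S+2)^2/\sigma_0^2$, and the burst fails with probability at most $E[\Lambda]/\Delta=o(1)$. For $j>J_0$, it follows that $E[\Lambda]\ge(1-o(1))\alpha^2S^2$.

Given the preceding episodes, an episode therefore has in expectation at least $(1-o(1))(J-J_0)\alpha^2S^2$ active times. In expectation, at most $J_0(\alpha S+2)^2/\sigma_0^2+Jp$ of its active times are not good. By the choice of $J$, the ratio of the latter to the former is below $\eta$ for large $p$. The strong law gives the required fraction of good times.

Episodes have a fixed length, and each contains an active time. Hence $\gamma=1$, and Lemma 3 completes the proof of Theorem 3. ∎

## Appendix

### A. Proof of Lemma 1

Assume $x\not\equiv0$, so that $L>0$. Norms and inner products of sequences are taken over all times. We begin with the classical reflection of zeros [9].

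For any $w$, factor $G(z)=\prod_{k=1}^p(1-\zeta_kz)$ and put $\Gamma=\prod_k\max(1,|\zeta_k|)$. Then $\|G\|_1\le2^p\Gamma$. Replacing each $\zeta_k$ of modulus greater than one by $1/\bar\zeta_k$ gives a real polynomial with constant term one, whose modulus on the unit circle is $|G|/\Gamma$. By Parseval's relation,

$$L\le\frac{\|Gx\|^2}{\Gamma^2}\le\frac{l(x^n,\hat x_w^n)+p(2^p\Gamma b)^2}{\Gamma^2}\le l(x^n,\hat x^n_w)+p4^pb^2.$$

For $G=G^*$, the first inequality forces $\Gamma=1$. Thus $\|G^*\|_1\le2^p$, and $G^*$ has no zero in the open unit disk. In particular, $g=G^*(1)\ge0$.

Write $G^*(z)=gz+(1-z)B(z)$. The polynomial $B$ has degree at most $p-1$ and coefficients of modulus at most $2^p$, so $|(Bx)[t]|\le V$. We have

$$(Bx)[t]=e[t]+(Bx-gx)[t-1].$$

The last term is a fixed linear function of $\vec x[t]$, so it is orthogonal to $e$ by the normal equations. Hence $\|Bx\|^2=L+\|Bx-gx\|^2$. For $x\ge0$, this gives

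$$L=2g\langle Bx,x\rangle-g^2\|x\|^2\le2Vg\sum_tx[t]=2V\sum_te[t].\qquad∎$$

### B. Proof of Lemma 2

For $\delta>0$, let $\hat\theta[t]$ minimize $\delta\|\theta\|^2+\sum_{s\le t}(y[s]-\theta^Tu[s])^2$. Put

$$U[t]=\delta I+\sum_{s\le t}u[s]u[s]^T,\qquad h[t]=u[t]^TU[t]^{-1}u[t].$$

Let $\tau$ be the first time at which $\|\hat\theta[t]\|>r$. Hand the source $\theta[t]=\hat\theta[t]$ for $t<\tau$, and zero thereafter. For $t\le\tau$, the recursive least squares identities [3], [14] state that

$$\hat\theta[t]=\hat\theta[t-1]+U[t]^{-1}u[t]\,(v[t]+\xi[t]),\tag{11}$$

and that the minimum value increases by $(1-h[t])(v[t]+\xi[t])^2$. Moreover,

$$\sum_t\|U[t]^{-1}u[t]\|^2\le\sum_t\operatorname{tr}\big(U[t-1]^{-1}-U[t]^{-1}\big)\le q/\delta.$$

The terms in $v$ therefore contribute at most $\sqrt{C_0q/\delta}$ in total to (11). The terms in $\xi$ form a martingale with second moment at most $A^2q/\delta$. By Kolmogorov's inequality, $P(\tau=\infty)\to1$ as $\delta\to\infty$. Equation (11) also shows that $\|\hat\theta[\tau]\|$ is bounded by a constant.

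Present the predictor with the output of the source up to time $\tau$, followed by a constant. This constant is $0$ if $0\in[a,b]$, and $c$ otherwise. Let $\tau_n=\min(\tau,n)$. Any sequential predictor has expected loss at least $E\sum_{t\le\tau_n}\sigma^2[t]$.

The linear predictor given by $\hat\theta[\tau_n]$ makes no error after time $\tau+p$. Since $h[t]$, $v[t]$, and the event $\{t\le\tau\}$ are determined by the past, its expected loss is at most

$$E\sum_{t\le\tau_n}(1-h[t])(\sigma^2[t]+v[t]^2)+O(1).$$

Subtracting, we obtain

$$R_n(p)\ge E\Big[\mathbf 1\{\tau=\infty\}\sum_{t\le n}\sigma^2[t]h[t]\Big]-O(1).$$

By the first part of (7), $h[t]\ge\|u[t]\|^2/((k_1+o(1))N[t])$. Summation by parts and the second part of (7) then give, almost surely,

$$\sum_{t\le n}\sigma^2[t]h[t]\ge\Big(\frac{k_2}{k_1}-o(1)\Big)\ln N[n].$$

By Fatou's lemma, $\liminf_nR_n(p)/\ln n\ge P(\tau=\infty)\,\gamma k_2/k_1$. Now let $\delta\to\infty$. ∎

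### C. Proof of Lemma 3

Let $\|\cdot\|_t$ be the Euclidean norm over times $1,\ldots,t$. Implied constants may depend on $p$. By (6),

$$\|y-\xi\|_t\le r\sqrt q\,\|y\|_t+\sqrt{C_0}.$$

Since $\|\xi\|_t\le2\sqrt{N[t]}$, it follows that $\|y-\xi\|_t=(O(r)+o(1))\sqrt{N[t]}$. Replacing $y$ by $\xi$ in the definition of $u$ therefore changes each sum in (7) by $(O(r)+o(1))N[t]$.

By the strong law, $\sum_{s\le t}\xi[s]\xi[s-k]=o(N[t])$ for each $k\ge1$, and $\sum_{s\le t}\xi[s]^2\le(1+o(1))N[t]$. Thus we may take $k_1=1+O(r)$.

At a good time $t$, we have $\sigma^2[t]\ge(1-\eta)^2$ and $|\xi[t-k]|\ge1-\eta$ for $1\le k\le q$. Thus we may take $k_2=q(1-\eta)^5-O(r)$. Apply Lemma 2 and let $r\to0$. ∎

### D. Proof of Lemma 4

*1) The waveform:* Choose an integer $K\ge4c/\eta$ and put

$$\psi_0(t)=\sum_{0<|k|\le K}\omega_ke^{ikt},\qquad\omega_k=\frac cK\Big(1-\frac{|k|}{K+1}\Big)>0.$$

Since the Fejér kernel is nonnegative, $-\eta/4\le\psi_0\le\psi_0(0)=c$.

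*2) Prescribing residues:* Let $Q(s)=\prod_{k=1}^K(s^2+k^2)$ and $H(s)=sQ(s)$. The numbers $H'(ik)$, $|k|\le K$, are real, nonzero, and even in $k$. Put $\gamma_0=1$ and $\gamma_k=1/(\omega_kH'(ik)^2)>0$ for $k\ne0$. Using a reactance function [15], define the real monic polynomial

$$P(s)=H(s)\Big(1+\sum_{|k|\le K}\frac{\gamma_k}{s-ik}\Big).$$

If $\operatorname{Re}s\ge0$ and $H(s)\ne0$, the second factor has real part at least one. At the zeros of $H$, we have $P(ik)=\gamma_kH'(ik)\ne0$. All zeros of $P$ therefore lie in the open left half-plane. Since $H'(ik)=ikQ'(ik)$ for $k\neq 0$,

$$\frac1{Q'(ik)P(ik)}=ik\,\omega_k,\qquad0<|k|\le K.\tag{12}$$

*3) Damping:* For small $\alpha>0$ and $0<|k|\le K$, the implicit function theorem gives a solution $\lambda_k$ near $ik$ of

$$e^{2\pi\lambda}=\cosh(\alpha\lambda).\tag{13}$$

It satisfies $\lambda_{-k}=\bar\lambda_k$ and $\lambda_k=ik-k^2\alpha^2/(4\pi)+O(\alpha^4)$, so $\operatorname{Re}\lambda_k<0$. Let $P_\alpha$ be real monic polynomials with simple zeros, of the same degree as $P$, that tend to $P$ as $\alpha\to0$. Put

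$$D(s)=P_\alpha(s)\prod_{0<|k|\le K}(s-\lambda_k).$$

For small $\alpha$, the zeros of $D$ are simple and lie in the open left half-plane. Write

$$f(t)=\sum_{0<|k|\le K}\frac{e^{\lambda_kt}}{D'(\lambda_k)}+g(t).$$

The remainder $g$ is the integral of $e^{st}/(2\pi iD(s))$ over a fixed contour in the left half-plane that encloses the zeros of $P$. Hence $|g(t)|\le C_1e^{-C_2t}$ for $t\ge0$, with positive constants independent of $\alpha$.

*4) An impulse shifts the phase:* Define the real function

$$\psi(t)=\sum_{0<|k|\le K}\frac{\alpha\,e^{\lambda_kt}}{D'(\lambda_k)\tanh(\alpha\lambda_k)}.$$

By (12), $\psi\to\psi_0$ uniformly on bounded sets as $\alpha\to0$. By (13), $e^{(-2\pi+\alpha\chi)\lambda_k}=1+\chi\tanh(\alpha\lambda_k)$ for $\chi=\pm1$. This gives the exact identity

$$\psi(t-2\pi+\alpha\chi)=\psi(t)+\alpha\chi\,(f(t)-g(t)).\tag{14}$$

In particular, $\psi(t)$ is the average of the two values $\psi(t-2\pi\pm\alpha)$. By induction, its values on $[-2\pi-\alpha,\infty)$ lie between its extremes on $[-2\pi-\alpha,0]$. For small $\alpha$, they therefore lie in $[-\eta/2,\ c+\eta/2]$, and $|\psi(0)-c|\le\eta/4$.

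*5) Summation:* Apply (14) at $t-T_{j'}$ with $\chi=\chi_{j'}$, multiply by $\beta_{j'}$, and sum by parts. With $\beta_0=0$,

$$F_j(t)=\beta_j\psi(t-T_{j+1})-\sum_{j'\le j}(\beta_{j'}-\beta_{j'-1})\,\psi(t-T_{j'})+\alpha\sum_{j'\le j}\beta_{j'}\chi_{j'}\,g(t-T_{j'}).$$

Let $t\ge T_j$. The times $T_{j'}$ are more than $5$ apart, so the last term is $O(\alpha)$, uniformly in $j$, $t$, $J_0$, and the signs. Fix $\alpha$ so that its modulus is at most $\eta/8$. For this $\alpha$, the function $\psi$ decays exponentially, so the middle term is uniformly $O(1/J_0)$. Fix $J_0$ so that its modulus is at most $\eta/8$.

The first term lies in $[-\eta/2,\ c+\eta/2]$, and it equals $\psi(0)$ when $t=T_{j+1}$ and $j\ge J_0$. Both claims follow. ∎
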